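# Sharp convergence rates for tempered likelihood-informed subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-informed subspaces (LIS) reduce the input and output dimensions of a Bayesian inverse problem. The α-LIS of Bouillon and Dunbar builds them from a tempered posterior, and ranges from the data-free method (α = 0) to the data-based one (α = 1). Intermediate temperatures do far better than α = 0 in experiments, although their error bound has the data-free order. We ask at what rate they actually converge to the posterior of the observed data.

For linear Gaussian problems with eigenvalues of order $i^{-p}$, we find the exact asymptotics of the Kullback–Leibler error. In reduced dimension $r$, the data-free error has order $r^{1-p}$ and the optimal error has order $r^{1-2p}$. Every intermediate temperature, and every accumulation of temperatures, exceeds the optimal error by a term of order $r^{-p-1}$ in the input space. In the output space the extra term has order $r^{-p-1/(p-2)}$ for $p>2$. Tempering is thus asymptotically optimal for inputs exactly when $p<2$, and for outputs exactly when $p<(3+\sqrt5)/2$. The output exponent persists for a class of nonlinear forward maps.

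## 1 Introduction

Posterior sampling for an expensive simulator is often feasible only after its parameters and observations have been compressed. The cost of the sampler, or of an emulator placed inside it, grows with the number of retained directions. It therefore matters how fast the posterior error falls as that number increases.

LIS methods choose the directions from gradients of the likelihood [4]. Data-based variants average over the posterior [5, 16], and data-free variants average over all plausible observations [2, 6]. Their errors are bounded by trailing eigenvalues of a diagnostic matrix, and sharper bounds follow from dimensional logarithmic Sobolev inequalities [10]. For linear Gaussian problems, optimal low-rank approximations are studied in [3, 14], associated reduced-order models in [11], and optimal projections of the observations in [8].

Bouillon and Dunbar [1] connect the two variants through tempering. Their input space is an eigenspace. Their output space minimizes a quadratic function of a projector, a type of problem that is NP-hard in general [9]. They observe that α = 0.5 is often about as accurate as α = 1, and much more accurate than α = 0. Their bound does not account for this. It controls an average over perturbed observations, and for a linear model with eigenvalues $k_i$ it is at least a multiple of $(1-\alpha)\sum_{i>r}k_i$, which is the data-free order.

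We determine the error at the actual observation. To our knowledge, no rate for it was known at any intermediate temperature. For $k_i\asymp i^{-p}$ the orders are as follows, where the bracketed term is present only for $p>2$.

| | α = 0 | 0 < α < 1, or accumulated | α = 1, and best subspace |
|---|---|---|---|
| Input dimension $r$ | $r^{1-p}$ | $r^{1-2p}+r^{-p-1}$ | $r^{1-2p}$ |
| Output dimension $s$ | $s^{1-p}$ | $s^{1-2p}+[\,s^{-p-1/(p-2)}\,]$ | $s^{1-2p}$ |

The outer columns follow routinely from the Gaussian formulas in [8, 10]. The middle column is new.

### 1.1 Our contributions

- **(C1)** We compute the leading asymptotics of the tempered input error, including constants (Theorem 1).
- **(C2)** We do the same for every global minimizer of the nonconvex output objective (Theorem 2).
- **(C3)** We show that the output exponent is also sharp for a class of nonlinear forward maps (Theorem 3), within which no input subspace need improve on the order $r^{1-p}$.

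## 2 Bayesian inverse problems and tempered subspaces

We work in whitened variables,
$$Y=G(X)+\eta,\qquad X,\eta\sim\mathcal N(0,I_d)\ \text{independent}.$$
Given an observation $y$, the tempered posteriors are
$$\pi_\alpha(x)\propto\pi_0(x)\exp\big(-\tfrac\alpha2|y-G(x)|^2\big),\qquad\alpha\in[0,1].$$
Thus $\pi_0$ is the prior and $\pi_1$ is the posterior. We write $\mathbb E_\alpha$ for expectation under $\pi_\alpha$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Throughout, $P$ is the orthogonal projector onto the *discarded* directions.

### 2.1 Reduced posteriors

**Input space.** For an orthogonal matrix $[U_r,U_\perp]$, the reduced posterior $\pi^*$ gives $U_r^\top X$ its posterior law and, independently, gives $U_\perp^\top X$ its prior law. We set $\mathcal E_{\rm in}=D_{\rm KL}(\pi_1\|\pi^*)$.

**Output space.** For an $s$-dimensional space $\mathcal V$, the reduced posterior is
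$$\pi^*(x)\propto\pi_0(x)\exp\big(-\tfrac12|(I-P)(y-G(x))|^2\big).$$
We set $\mathcal E_{\rm out}=D_{\rm KL}(\pi_1\|\pi^*)$. Reducing both spaces costs at most $\mathcal E_{\rm in}+\mathcal E_{\rm out}$ [1, Appendix A].

### 2.2 Tempered and accumulated subspaces

**Definition 1 (after [1]).** Let $\omega$ be a probability measure on $[0,1]$, and put $M_\alpha=(1-\alpha)I+\alpha^2(y-G)(y-G)^\top$. An *ω-LIS input space* is spanned by $r$ leading eigenvectors of
$$H_\omega=\int\mathbb E_\alpha\big[\nabla G^\top M_\alpha\nabla G\big]\,\omega(d\alpha).$$
An *ω-LIS output space* is an $s$-dimensional global minimizer of
$$J_\omega(\mathcal V)=\int\mathbb E_\alpha\operatorname{Tr}\big[\nabla G^\top PM_\alpha P\nabla G\big]\,\omega(d\alpha).$$

A point mass gives α-LIS, and a uniform measure or a quadrature rule gives the accumulated method. We call $\omega$ *intermediate* unless it is the point mass at 0 or the point mass at 1. For intermediate $\omega$, define
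$$b=\int\alpha^2\,d\omega,\qquad\gamma=\frac1b\int(1-\alpha)\,d\omega,\qquad\nu=\frac1b\int\alpha^2\pi_\alpha\,d\omega,\qquad\rho=y-\mathbb E_\nu G.$$
Then $0<\gamma<\infty$. We write $\bar x$ and $\Sigma$ for the mean and covariance of the probability measure $\nu$, and call $\rho$ the *mean residual*.

## 3 Convergence rates for linear forward maps

The proofs for this section are in Appendices A–C.

### 3.1 Assumptions

**Assumption 1 (spectrum).** $K=\operatorname{diag}(k_1,\dots,k_d)$, where $k_1\ge k_2\ge\dots>0$ is a fixed sequence with $k_i\sim a\,i^{-p}$, $a>0$ and $p>1$.

**Assumption 2 (data).** There is a fixed sequence with $n^{-1}\sum_{i\le n}\eta_i^2\to1$ such that $|y-(\eta_1,\dots,\eta_d)|$ is bounded in $d$.

Assumption 2 holds for almost every noise realization when $y=G(x^\dagger)+\eta$ and $|G(x^\dagger)|$ stays bounded.

Both assumptions are in force from now on. Limits are taken as $r\to\infty$ with $d\ge r^3$, or as $s\to\infty$ with $d\ge s^3$, so the problem is resolved much more finely than it is reduced. The positive constants $c,C$ may change from line to line, but do not depend on $r$, $s$ or $d$. We write $f\sim g$ when $f/g\to1$, and $f\asymp g$ when eventually $c\le f/g\le C$.

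In this section $G(x)=K^{1/2}x$, which is a linear map written in its singular bases. We set
$$\mathcal E_*(r)=\frac{a^2}{4(2p-1)}\,r^{1-2p}\sim\frac14\sum_{i>r}k_i^2,\qquad\beta=\frac{\pi/p}{\sin(\pi/p)}.$$

### 3.2 Reference rates

**Proposition 1.** In either space, the smallest error over all subspaces of dimension $r$ is asymptotic to $\mathcal E_*(r)$, and so is the error of 1-LIS. The error of 0-LIS is asymptotic to $a\,r^{1-p}/(2(p-1))$.

### 3.3 Input space

**Theorem 1.** For intermediate $\omega$, every ω-LIS input space satisfies
$$\mathcal E_{\rm in}\sim\mathcal E_*(r)+\frac{a\,\kappa\,\gamma^2}{2(p+1)\beta^2}\;r^{-p-1},$$
where
$$\kappa=\mathbb E_1\Big[\big(1+\rho^\top K^{1/2}(\gamma I+\Sigma K)^{-1}(X-\bar x)\big)^2\Big]$$
does not depend on $r$ and satisfies $c\le\kappa\le C$. In particular, $\mathcal E_{\rm in}\sim\mathcal E_*(r)$ if and only if $p<2$.

The data-free error comes almost entirely from the discarded part of the posterior mean. Tempering adds a rank-one term to the diagnostic matrix. This term leaves the order of the eigenvalues unchanged, but it rotates the eigenvectors enough to reduce the squared norm of the discarded mean by a factor of order $r^2$.

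### 3.4 Output space

Let $p_*=(3+\sqrt5)/2\approx2.618$, the square of the golden ratio. For $p>2$, put
$$\varepsilon_s=s^{-(p-1)^2/(p-2)}=s^{-p-1/(p-2)},\qquad n_*=\Big(\frac{(p-1)^3\beta^2}{p^2\gamma}\,s^{p-1}\Big)^{1/(p-2)}.$$
For $p\le2$, put $\varepsilon_s=0$. Note that $n_*^{1-p}$ is a constant multiple of $\varepsilon_s$, and that $\varepsilon_s=o(s^{1-2p})$ exactly when $p<p_*$.

As a comparison space we use $\mathcal V^+$, the span of $\rho$ and the $(s-1)$-dimensional 0-LIS output space.

**Theorem 2.** For intermediate $\omega$, every ω-LIS output space satisfies
$$\mathcal E_{\rm out}\sim\begin{cases}\mathcal E_*(s),&p\le2,\\[2pt]\mathcal E_*(s)+\dfrac{a\beta}{2p}\,n_*^{1-p},&p>2.\end{cases}$$
In particular, $\mathcal E_{\rm out}\sim\mathcal E_*(s)$ if and only if $p<p_*$. The space $\mathcal V^+$ has error asymptotic to $\mathcal E_*(s)$ for every $p>1$.

The exponent reflects a trade-off in $J_\omega$. Suppose that one direction is spent on the first $n\gg s$ coordinates of $\rho$. The omitted coordinates cost about $n^{1-p}$, while the data-free part of the objective rewards that direction by about $\gamma s^{1-p}/n$. The best compromise is $n\asymp n_*$. Most of the proof consists in showing that no other subspace does better.

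## 4 Application to nonlinear forward maps

**Assumption 3.** $G=K^{1/2}T$ with $T\in C^1(\mathbb R^d;\mathbb R^d)$. For a constant $L$ independent of $d$, and all $x$ and $v$,
$$\|\nabla T(x)\|\le L,\qquad v^\top\nabla T(x)v\ge|v|^2/L,\qquad|\mathbb E_0G|\le L.$$

The nonlinearity need not be small, and the posterior need not be log-concave.

**Theorem 3.** Under Assumption 3 and for intermediate $\omega$, every ω-LIS output space satisfies
$$\mathcal E_{\rm out}=O(s^{1-2p})\quad\text{if }p\le p_*,\qquad\qquad\mathcal E_{\rm out}\asymp s^{-p-1/(p-2)}\quad\text{if }p>p_*.$$
The space $\mathcal V^+$ has error $O(s^{1-2p})$ for every $p>1$. Hence, for $p>p_*$, ω-LIS is suboptimal by a power of $s$ for every map in this class.

The proof is in Appendix D.

**Remark 1 (input space).** Theorem 1 does not extend to this class. Take $T(x)_i=2x_i+\cos x_i$ and $y_i=1$. The posterior is a product measure, and expanding in $\sqrt{k_i}$ shows that its covariance $S$ has $S_{ii}=1-\sqrt{k_i/e}+O(k_i)$. Pass to the marginal of $U_\perp^\top X$, and use that Gaussians maximize entropy at a given covariance. This gives $\mathcal E_{\rm in}\ge c\|P(S-I)P\|_F^2$. The matrices $P(S-I)P$ and $S-I$ differ by rank at most $2r$. By the Eckart–Young theorem, *every* input space has $\mathcal E_{\rm in}\ge c\,r^{1-p}$.

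### 4.1 Example: a semilinear source problem

Let $G(x)=u$ solve $-u''+\sin u=x$ on $(0,1)$ with zero boundary values, discretized by Galerkin projection onto $d$ sine modes. Take $k_i=(\pi i)^{-4}$. Then $\nabla T=(I+NK^{1/2})^{-1}$, where $N$ is the projected multiplication by $\cos u$, and $\|NK^{1/2}\|\le\pi^{-2}$. Since $G$ is odd, $\mathbb E_0G=0$. Assumption 3 therefore holds with $p=4$. Every intermediate $\omega$ gives output error of exact order $s^{-9/2}$, while $\mathcal V^+$ gives $O(s^{-7})$.

## 5 Discussion and recommendations

### 5.1 Choosing a temperature

In the linear model, any positive temperature improves on the data-free rate. For slowly decaying spectra it is already asymptotically optimal, so stopping a tempering scheme early loses nothing at leading order. For rapidly decaying spectra, the optimal rate appears only at α = 1.

The leading output error depends on $\omega$ only through $\gamma$, and smaller $\gamma$ is better. A single temperature has $\gamma=(1-\alpha)/\alpha^2$. Uniform accumulation over $[0,1]$ has $\gamma=3/2$, so it behaves like $\alpha=(\sqrt7-1)/3\approx0.55$.

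### 5.2 Solving the output problem

For $p>p_*$, the loss belongs to the objective $J_\omega$ itself, so a more accurate optimizer will not remove it. In our setting $\mathcal V^+$ is preferable. It needs one eigendecomposition and one tempered mean.

## 6 Conclusions and outlook

Tempered subspaces have convergence rates of their own. These rates are the same at all intermediate temperatures, but differ between inputs and outputs. Our results are asymptotic and assume exact expectations, so they are not quantitative predictions for the experiments in [1]. Several questions remain.

- The incremental output solver of [1] need not find a global minimizer. Its rate is not covered here.
- Monte Carlo error and noisy model evaluations may limit the gains we have found.
- Between Theorem 1 and Remark 1 lies the question of which nonlinear maps keep the gain in the input space.

## Appendix A. Preliminaries

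**Lemma 1.** Let $|z-y|\le C$. Let $f$ be piecewise continuous with $0\le f(t)\le C\min(t,1)$. If $n\to\infty$, $n/d\to0$ and $\theta\sim an^{-p}$, then
$$\sum_{i\le d}f(k_i/\theta)\,z_i^2=n\int_0^\infty f(t^{-p})\,dt+o(n).$$

*Proof.* Place mass $\eta_i^2/n$ at $(\theta/k_i)^{1/p}$ for each $i\le d$. The mass of $[0,t]$ is at most $Ct$ and tends to $t$. Hence these measures converge vaguely to Lebesgue measure, and the range $t>t_0$ contributes $O(t_0^{1-p})$ to the integral of $f(t^{-p})$. This proves the claim for $\eta$. Since $f$ is bounded, replacing $\eta$ by $z$ changes the square root of the sum by $O(1)$. ∎

The integrals we need are
$$\int_0^\infty\frac{dt}{1+t^p}=\beta,\qquad I_1:=\int_0^\infty\frac{dt}{(1+t^p)^2}=\frac{p-1}p\beta,\qquad I_2:=\int_0^\infty\frac{t^p\,dt}{(1+t^p)^2}=\frac\beta p.$$
The lemma also gives
$$\sum_i\min(k_i,k_s)z_i^2\sim\frac{p\,sk_s}{p-1},\qquad\sum_{i\ge s}k_iz_i^2\sim\frac{sk_s}{p-1}.\tag{1}$$
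Summation by parts gives $|K^{1/2}y|\le C$.

From here until Appendix D, $G$ is linear. Then $\pi_\alpha=\mathcal N(m_\alpha,\Sigma_\alpha)$ with $\Sigma_\alpha=(I+\alpha K)^{-1}$ and $m_\alpha=\alpha\Sigma_\alpha K^{1/2}y$. By the law of total covariance,
$$|m_\alpha|,\quad|\bar x|,\quad|\rho-y|,\quad\|\Sigma_\alpha-I\|_1,\quad\|\Sigma-I\|_1\quad\text{are all at most }C.\tag{2}$$

The next formulas are equivalent to those in [10] and [8], respectively.

**Lemma 2.** Let $\phi(t)=t-\log(1+t)$. For an input space, with $K_\perp=U_\perp^\top KU_\perp$,
$$2\mathcal E_{\rm in}=\mathbb E_1\big|P(K^{1/2}y-KX)\big|^2-\operatorname{Tr}\phi(K_\perp).\tag{3}$$
For an output space, with $B=K^{1/2}PK^{1/2}$, $\tilde B=\Sigma_1^{1/2}B\Sigma_1^{1/2}$ and $g=K^{1/2}P(y-K^{1/2}m_1)$,
$$2\mathcal E_{\rm out}=g^\top(I+K-B)^{-1}g+\operatorname{Tr}\phi(-\tilde B).\tag{4}$$

*Proof.* Under $\pi_1$, the conditional precision of $U_\perp^\top X$ given $U_r^\top X$ is $I+K_\perp$. Therefore
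$$2\mathcal E_{\rm in}=|Pm_1|^2+\operatorname{Tr}\big(P(\Sigma_1-I)\big)+\log\det(I+K_\perp).\tag{5}$$
Now (3) follows from $\Sigma_1-I=K\Sigma_1K-K$ and $K^{1/2}y-Km_1=m_1$.

In the output case, $\pi^*$ has precision $I+K-B$, and its mean $m^*$ satisfies $(I+K-B)(m_1-m^*)=g$. The formula for the divergence between two Gaussians gives (4). ∎

### Proof of Proposition 1

**Lower bounds.** We have $U_\perp^\top\Sigma_1U_\perp\succeq(I+K_\perp)^{-1}$, and $\lambda_j(K_\perp)\ge k_{r+j}$ by interlacing. So (5) gives
$$2\mathcal E_{\rm in}\ge\sum_{i>r}\Big[\log(1+k_i)-\frac{k_i}{1+k_i}\Big]\sim2\mathcal E_*(r).$$
For outputs, $K-B$ has rank $s$, so the Eckart–Young theorem gives
$$\|\tilde B\|_F^2\ge\sum_{i>s}\frac{k_i^2}{(1+k_i)^2}\sim4\mathcal E_*(s).\tag{6}$$
The lower bound follows from $\phi(-t)\ge t^2/2$ on $[0,1)$.

**The case α = 1.** The diagnostic matrix is $K\Sigma_1K+m_1m_1^\top$. By interlacing, the first term of (3) is at most $\sum_{i\ge r}k_i^2$. Also $\operatorname{Tr}\phi(K_\perp)\ge\sum_{i>r}\phi(k_i)$. This matches the lower bound.

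The output objective is $J=|g|^2+\operatorname{Tr}(B\Sigma_1B)\ge|g|^2+\|\tilde B\|_F^2$. The span of $e_1,\dots,e_{s-1}$ and $y-K^{1/2}m_1$ shows that $\min J\le\sum_{i\ge s}k_i^2$. At a minimizer, (4) then gives $2\mathcal E_{\rm out}\le J-(\frac12-o(1))\|\tilde B\|_F^2$, and (6) completes the bound.

**The case α = 0.** In either space, $P$ commutes with $K$ and lies between the spectral projectors of $K$ for $[0,k_r)$ and $[0,k_r]$. Both errors equal $\frac12|Pm_1|^2+O(rk_r^2)$. Since $m_1=K^{1/2}z$ with $z=y-K^{1/2}m_1$, Lemma 1 gives $|Pm_1|^2\sim rk_r/(p-1)$. ∎

## Appendix B. Derivation of the input rate

Put $m=K^{1/2}\rho$, so that $K^{1/2}y-Kx=m-K(x-\bar x)$. Then
$$H:=H_\omega/b=D+mm^\top,\qquad D=\gamma K+K\Sigma K,\qquad\gamma K\preceq D\preceq\gamma K+CK^2.$$
Let $(\lambda_j,u_j)$ be the eigenpairs of $H$ in decreasing order. Interlacing gives $\gamma k_j\le\lambda_j\le\gamma k_{j-1}+Ck_{j-1}^2$. Hence
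$$\lambda_j\sim\gamma k_j\quad\text{uniformly for }r\le j\le d.\tag{7}$$

**The discarded part of $m$.** We claim that
$$|Pm|^2\sim\frac{\gamma^2}{(p+1)\beta^2}\,\frac{k_r}r.\tag{8}$$
The proof combines the Aronszajn–Krein formula for rank-one perturbations [13, Chapter 11] with the rescaling method for Tauberian theorems [7, XIII.5].

Let $F(t)=m^\top(D+t)^{-1}m$, and fix $\tau,\epsilon>0$. We have $Ck_i\le\epsilon\gamma$ for all but boundedly many $i$. The bounds on $D$ therefore give
$$\frac1{1+\epsilon}\sum_i\frac{k_i\rho_i^2}{k_i+\tau k_r}-O(1)\le\gamma F(\gamma k_r\tau)\le\sum_i\frac{k_i\rho_i^2}{k_i+\tau k_r}.$$
By Lemma 1, $\gamma F(\gamma k_r\tau)/r\to\beta\tau^{-1/p}$. These functions of $\tau$ are convex, so their derivatives converge too.

Since $(H+t)^{-1}m=(D+t)^{-1}m/(1+F(t))$, at $t=\gamma k_r\tau$ we obtain
$$|(H+t)^{-1}m|^2=\frac{-F'(t)}{(1+F(t))^2}\sim\frac{\tau^{1/p-1}}{p\beta\,rk_r}.$$
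Let $\mu_r$ place mass $r\langle m,u_j\rangle^2/(\gamma^2k_r)$ at $\lambda_j/(\gamma k_r)$ for each $j$. The last display says that, for every $\tau>0$,
$$\int\frac{\mu_r(d\lambda)}{(\lambda+\tau)^2}\longrightarrow\frac{\tau^{1/p-1}}{p\beta}=\int_0^\infty\frac{\lambda^{1/p}\,d\lambda}{p\beta^2(\lambda+\tau)^2}.$$

The measures $(1+\lambda)^{-2}\mu_r$ have bounded mass on the compact space $[0,\infty]$. For any weak limit point, the display fixes the integral of $(1+\lambda)^2/(\lambda+\tau)^2$ for all $\tau>0$. Differentiating at $\tau=1$ fixes every moment of $(1+\lambda)^{-1}\in[0,1]$, so the limit point is unique. Thus
$$\mu_r([0,\lambda])\to\frac{\lambda^{1+1/p}}{(p+1)\beta^2}\qquad\text{for all }\lambda>0.$$
The quantity $r|Pm|^2/(\gamma^2k_r)$ lies between $\mu_r([0,\ell))$ and $\mu_r([0,\ell])$, where $\ell=\lambda_{r+1}/(\gamma k_r)\to1$. This proves (8). Since $rk_r\to0$, it also gives $k_r=o(|Pm|)$.

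**First term of (3).** Let $R=(\gamma I+\Sigma K)^{-1}$. Woodbury's identity gives
$$\gamma R=I-\Sigma K^{1/2}(\gamma I+K^{1/2}\Sigma K^{1/2})^{-1}K^{1/2},$$
so $\|R-I/\gamma\|_1\le C$. Since $K=DR=(H-mm^\top)R$, the vector $Z=R(X-\bar x)$ satisfies
$$P(K^{1/2}y-KX)=(1+m^\top Z)\,Pm-PHZ.$$
By (2), $|\mathbb E_1Z|\le C$ and $\|\mathbb E_1ZZ^\top-I/\gamma^2\|_1\le C$. Also $|m|\le C$ and $\|PH\|=\lambda_{r+1}=O(k_r)$. Expanding the square and using (7) gives
$$\begin{aligned}\mathbb E_1|P(K^{1/2}y-KX)|^2&=\kappa|Pm|^2+O(k_r|Pm|)+\gamma^{-2}\sum_{j>r}\lambda_j^2+O(k_r^2)\\&=(\kappa+o(1))|Pm|^2+(1+o(1))\sum_{j>r}k_j^2.\end{aligned}$$

The same bounds give $\kappa\le C$. Conversely, $\kappa\ge m^\top R\Sigma_1R^\top m\ge c|m|^2$. Finally, $|m|^2\ge k_n\sum_{i\le n}\rho_i^2\ge c$ for a large fixed $n$.

**Second term of (3).** Interlacing and $\gamma K\preceq H$ give $k_{r+j}\le\lambda_j(K_\perp)\le\lambda_{r+j}/\gamma$. By (7), $\operatorname{Tr}\phi(K_\perp)\sim\frac12\sum_{j>r}k_j^2$.

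Substituting both terms and (8) into (3) proves Theorem 1. ∎

## Appendix C. Solving the optimization problem for the output rate

For an $s$-dimensional space $\mathcal V$, define
$$w=(I-P)\rho,\qquad W=|w|^2,\qquad\delta=|K^{1/2}(\rho-w)|^2,\qquad\Delta=\sum_{i\ge s}k_i-\operatorname{Tr}(PK).$$
Since $K^{1/2}P(y-G(x))=K^{1/2}P\rho-B(x-\bar x)$, the objective is
$$J_\omega/b=\gamma\sum_{i\ge s}k_i+(\delta-\gamma\Delta)+\operatorname{Tr}(B\Sigma B).\tag{9}$$
The matrices $B$ and $PKP$ have the same eigenvalues.

### C.1 Two geometric estimates

The first lemma holds for any positive definite $K$, written in its eigenbasis.

**Lemma 3.**

(a) We have $\Delta\le k_s$. If $\Delta\ge-k_s$, then $\|PKP\|\le3k_s$ and $0\le\|PKP\|_F^2-\sum_{i>s}k_i^2\le8k_s^2$.

(b) Let $u\in\mathcal V$ be a unit vector, and put $Q=I-P-uu^\top$. Then
$$\Delta=\sum_i\min(k_i,k_s)u_i^2-\Pi,\qquad\Pi:=\sum_{i<s}(k_i-k_s)P_{ii}+\sum_{i\ge s}(k_s-k_i)Q_{ii}\ge0.$$

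*Proof.* (a) The differences $\lambda_j(PKP)-k_{s+j}$, for $j\le d-s$, are nonnegative by interlacing. They sum to $k_s-\Delta$, and all three claims follow.

(b) The projector $Q$ has trace $s-1$. Hence
$$\Delta=u^\top Ku+\sum_i(k_i-k_s)Q_{ii}-\sum_{i<s}(k_i-k_s).$$
Substitute $1-Q_{ii}=P_{ii}+u_i^2$ for $i<s$. ∎

The second lemma uses only that $|\rho-y|\le C$.

**Lemma 4.** If $\delta\to0$, then
$$1/W\le C\big(\delta^{1/(p-1)}+1/d\big).\tag{10}$$
If also $\delta\le Cs^{1-p}/W+\chi$ for some $\chi\ge0$, then $\delta\le C(\varepsilon_s+s^{-p-2}+\chi)$.

*Proof.* Let $N=\min(d,\lfloor c\,\delta^{-1/(p-1)}\rfloor)$ with $c$ small. Then $N\to\infty$, and
$$N/2\le\sum_{i\le N}\rho_i^2\le2W+2\delta/k_N\le2W+N/4.$$
This proves (10). The second hypothesis and $d\ge s^3$ now give
$$\delta\le Cs^{1-p}\delta^{1/(p-1)}+Cs^{-p-2}+\chi.$$
For $p\le2$, the first term on the right is $o(\delta)$. For $p>2$, it is at most $\delta/2$ unless $\delta\le C\varepsilon_s$. ∎

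### C.2 Proof of Theorem 2

Unprimed quantities refer to a minimizer of (9), and $\delta',\Delta'$ refer to a competitor.

**Step 1: a priori bounds.** The competitor $\mathcal V^+$ has $\delta'=0$ and $\Delta'\ge0$. By (9) and Lemma 3(a), $\delta-\gamma\Delta\le Csk_s^2=o(k_s)$. Hence eventually $\Delta\ge-k_s$, and $\delta=O(k_s)$. By (10), $W/s\to\infty$.

On any space with $\Delta\ge-k_s$, Lemma 3(a) and (2) give $\|B\|=O(k_s)$ and
$$\operatorname{Tr}(B\Sigma B)=\sum_{i>s}k_i^2+O(k_s^2),\qquad\|\tilde B\|_F^2=\sum_{i>s}k_i^2+O(k_s^2).$$
The first identity shows that every competitor with $\Delta'\ge0$ satisfies
$$\delta-\gamma\Delta\le\delta'-\gamma\Delta'+O(k_s^2).\tag{11}$$
The second identity and (4) give
$$\mathcal E_{\rm out}=\tfrac12g^\top(I+K-B)^{-1}g+(1+o(1))\,\mathcal E_*(s),\qquad g=K^{1/2}(\rho-w)+O(k_s),\tag{12}$$
where the last remainder is $B(\bar x-m_1)$. Formula (12) also holds for $\mathcal V^+$, where $w=\rho$. This proves the claim about $\mathcal V^+$.

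**Step 2: a sharp bound on $\Delta$.** We show that
$$\Delta\le(1+o(1))\,\frac{sk_s}{(p-1)W}.\tag{13}$$
Apply Lemma 3(b) with $u=w/|w|$, and put $\sigma=s/W\to0$. Since $\delta=o(sk_s)$, (1) and the triangle inequality give
$$\sum_i\min(k_i,k_s)u_i^2\sim\frac p{p-1}\,k_s\sigma.$$
It remains to prove $\Pi\ge(1-o(1))k_s\sigma$. In doing so we may assume $\Pi\le k_s\sigma$.

Fix $\epsilon\in(0,1)$. Split $u=h+h'+f$ by coordinates, where $h$ is the part with $k_i>(1+\epsilon)k_s$ and $f$ is the part with $k_i<\epsilon k_s$. On the coordinates with $k_i\ge\epsilon k_s$, the squared distance from $w$ to $\rho$ is at most $\delta/(\epsilon k_s)=O(1)$. Lemma 1 therefore gives
$$|h|^2\sim(1+\epsilon)^{-1/p}\sigma,\qquad|h'|^2=O(\sigma).$$
The norm of a principal submatrix of a projector is at most its trace. Thus
$$|Ph|^2\le\frac{|h|^2\,\Pi}{\epsilon k_s}=O(\sigma^2),\qquad|Qf|^2\le\frac\Pi{(1-\epsilon)k_s}.$$
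It follows that $Qh=h-Ph-|h|^2u=h+O(\sigma)$. Since $Qu=0$,
$$-\langle h,Qf\rangle=\langle Qh,h+h'\rangle=|h|^2+O(\sigma^{3/2}).$$
Hence $|Qf|\ge(1-o(1))|h|$, and so $\Pi\ge(1-o(1))(1-\epsilon)(1+\epsilon)^{-1/p}k_s\sigma$. Letting $\epsilon\to0$ proves (13).

**Step 3: the case $p\le5/2$.** Use (11) with $\mathcal V^+$, then (13) and Lemma 4. This gives
$$\delta\le C(\varepsilon_s+s^{-p-2}+s^{-2p})=o(s^{1-2p}).$$
By (12), $\mathcal E_{\rm out}\sim\mathcal E_*(s)$, which is the assertion in this range.

From now on $p>5/2$. Then $s\ll n_*\ll d$. Put $\delta_*=aI_2n_*^{1-p}$. We have $k_s^2=o(\delta_*)$, and the definition of $n_*$ gives
$$\frac{\gamma sk_s}{(p-1)I_1n_*}\sim(p-1)\delta_*.\tag{14}$$

**Step 4: a better competitor.** Let $s\ll n\ll d$ and $\theta=an^{-p}$. Let $\rho'$ be $\rho$ with its first $s-1$ coordinates set to zero. Define
$$q=\theta(K+\theta)^{-1}\rho',\qquad t=\frac{\langle\rho',q\rangle}{|q|^2},\qquad v=\rho'-tq,\qquad\mathcal V'=\operatorname{span}(e_1,\dots,e_{s-1},v).\tag{15}$$
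Since $q\perp\mathcal V'$, the discarded part of $\rho$ is $tq$. Also $\Delta'=v^\top Kv/|v|^2\ge0$.

Lemma 1 gives
$$|\rho'-q|^2\sim I_1n,\qquad\langle\rho'-q,q\rangle=O(n),\qquad q^\top Kq\sim I_2\theta n.$$
Since $|\rho'|^2\sim d$, we have $|q|^2\sim d$. Hence $t-1=O(n/d)$ and $|(t-1)q|=o(\sqrt n)$. It follows that $|v|^2\sim I_1n$ and $\delta'\sim I_2\theta n=o(sk_s)$. By (1) and the triangle inequality, $v^\top Kv\sim sk_s/(p-1)$.

Take $n=n_*$. Then (11) and (14) give
$$\delta-\gamma\Delta\le(2-p+o(1))\,\delta_*.\tag{16}$$

**Step 5: identifying the minimizer.** Put $\zeta=W/(I_1n_*)$. By (13) and (14),
$$\gamma\Delta\le(1+o(1))(p-1)\delta_*/\zeta.$$
Together with (16), this shows that $\zeta$ is bounded above. Hence $n:=W/I_1$ satisfies $n\to\infty$ and $n/d\to0$.

Let $\theta=an^{-p}$ and $w_\theta=K(K+\theta)^{-1}\rho$. Completing the square gives
$$\delta+\theta W=\sum_i\frac{\theta k_i}{k_i+\theta}\rho_i^2+\Lambda,\qquad\Lambda:=|(K+\theta)^{1/2}(w-w_\theta)|^2.$$
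By Lemma 1 and $\beta-I_1=I_2$, we get $\delta=(1+o(1))\delta_*\zeta^{1-p}+\Lambda$. So (16) implies
$$(1+o(1))\,\zeta^{1-p}-(1+o(1))\,\frac{p-1}\zeta+\frac\Lambda{\delta_*}\le2-p+o(1).$$
Since $p>2$, this keeps $\zeta$ away from zero. The function $\zeta^{1-p}-(p-1)/\zeta$ attains its minimum $2-p$ only at $\zeta=1$. Therefore $\zeta\to1$ and $\Lambda=o(\delta_*)$.

By (12), $g=g_\theta+o(\sqrt{\delta_*})$, where $g_\theta=K^{1/2}(\rho-w_\theta)$. Lemma 1 gives
$$|g_\theta|^2\sim\delta_*,\qquad g_\theta^\top Kg_\theta=\theta^2|w_\theta|^2=o(\delta_*).$$
Finally, $I-K\preceq(I+K-B)^{-1}\preceq I$ because $0\preceq B\preceq K$. Hence $g^\top(I+K-B)^{-1}g\sim\delta_*$, and (12) proves Theorem 2. ∎

## Appendix D. Derivation of the nonlinear rate

We use three standard inequalities for the standard Gaussian measure [12, 15]. They are the Poincaré inequality, Lipschitz concentration and the Maurey–Pisier inequality:
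$$\operatorname{Var}_0f\le\mathbb E_0|\nabla f|^2,\qquad\mathbb E_0e^{f-\mathbb E_0f}\le e^{\operatorname{Lip}(f)^2/2},\qquad\mathbb E_0e^{f-\mathbb E_0f}\le\mathbb E_0e^{\pi^2|\nabla f|^2/8}.$$
Keep the definitions of $B$, $w$, $W$ and $\delta$. Put $\xi=T-\mathbb E_\nu T$ and $g_0=K^{1/2}P\rho$, so that $\delta=|g_0|^2$.

### D.1 The posterior error

**Lemma 5.** We have $|\rho-y|\le C$ and $\mathbb E_\nu|B\xi|^2\le C\|B\|_F^2$. If $\sigma^2:=\delta+\|B\|_F^2\to0$, then $\mathcal E_{\rm out}\le C\sigma^2$. If in addition $\|B\|_F^2=o(\delta)$, then $\mathcal E_{\rm out}\ge c\delta$.

*Proof.* Write $\pi_\alpha\propto e^{\alpha\ell}\pi_0$ with $\ell=\langle y,G-\mathbb E_0G\rangle-\frac12|G|^2$. The first term of $\ell$ is centered and $L|K^{1/2}y|$-Lipschitz, so $\mathbb E_0e^{2\alpha\ell}\le C$. The Poincaré inequality gives $\mathbb E_0|G|^2\le L^2(1+\operatorname{Tr}K)$, so $\mathbb E_0e^{\alpha\ell}\ge c$ by Jensen's inequality. By Cauchy–Schwarz, for every $f$,
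$$\mathbb E_1|f|+\mathbb E_\nu|f|\le C(\mathbb E_0f^2)^{1/2}.\tag{17}$$

Apply (17) to $\langle v,T-\mathbb E_0T\rangle$ for unit vectors $v$. This gives $|\mathbb E_0\xi|\le C$, and hence $|\rho-y|\le C$. The Poincaré inequality then gives $\mathbb E_0|B\xi|^2\le C\|B\|_F^2$. Since $|B\xi|$ is $L\|B\|$-Lipschitz, concentration yields
$$\mathbb E_0\exp\big(c|B\xi|^2/\|B\|_F^2\big)\le C.\tag{18}$$
With (17), this proves the bound on $\mathbb E_\nu|B\xi|^2$.

Next, $\pi^*\propto e^\Psi\pi_1$ with $\Psi=-\langle g_0,\xi\rangle+\frac12\xi^\top B\xi$. Therefore
$$\mathcal E_{\rm out}=\log\mathbb E_1e^{\Psi-\mathbb E_1\Psi}.$$
We have $|\nabla\Psi|\le L(|g_0|+|B\xi|)$. By (18) and the Maurey–Pisier inequality, $\mathbb E_0\exp(c|\Psi-\mathbb E_0\Psi|/\sigma)\le C$. By (17), the same bound holds with $\mathbb E_1$ in both places, after decreasing $c$. Taylor expansion gives
$$\mathcal E_{\rm out}=\tfrac12\operatorname{Var}_1\Psi+O(\sigma^3),\qquad\operatorname{Var}_1\Psi\le C\sigma^2.$$
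The same argument with $g_0=0$ gives $\operatorname{Var}_1(\xi^\top B\xi)\le C\|B\|_F^2$.

For a unit vector $v$, the function $\langle v,T\rangle$ increases with slope at least $1/L$ along every line parallel to $v$. Its prior probability of lying in any given interval of length $\epsilon$ is thus at most $L\epsilon$. By (17), its posterior probability of doing so is at most $C\sqrt\epsilon$. Hence $\operatorname{Var}_1\langle v,T\rangle\ge c$. It follows that $(\operatorname{Var}_1\Psi)^{1/2}\ge c\sqrt\delta-C\|B\|_F$, which proves the last claim. ∎

### D.2 Proof of Theorem 3

Let $\bar K$ be the average of $\mathbb E_\alpha[\nabla G\nabla G^\top]$ with weight proportional to $(1-\alpha)\,\omega(d\alpha)$. The singular values of $\nabla T$ lie in $[1/L,L]$, so $L^{-2}K\preceq\bar K\preceq L^2K$. In particular, the eigenvalues of $\bar K$ satisfy $\bar k_i\asymp k_i$. From now on, coordinates refer to an eigenbasis of $\bar K$.

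Put $\bar\Delta=\sum_{i\ge s}\bar k_i-\operatorname{Tr}(P\bar K)$. Then
$$J_\omega/b=\gamma\sum_{i\ge s}\bar k_i-\gamma\bar\Delta+\mathcal R,\qquad\mathcal R=\mathbb E_\nu|\nabla T^\top(g_0-B\xi)|^2.$$
By $\mathbb E_\nu\xi=0$ and Lemma 5,
$$L^{-2}\delta\le\mathcal R\le C(\delta+\|B\|_F^2).\tag{19}$$
By Lemma 3(a) and $\|B\|_F\le L^2\|P\bar KP\|_F$,
$$\bar\Delta\ge-\bar k_s\quad\Longrightarrow\quad\|B\|_F^2\le Cs^{1-2p}.\tag{20}$$
The data-free matrix $\mathbb E_0[\nabla G\nabla G^\top]$ obeys the same bounds as $\bar K$. Hence $\mathcal V^+$ has $\delta=0$ and $\|B\|_F^2\le Cs^{1-2p}$, and Lemma 5 gives its stated error.

Define $S(\theta)=\sum_i\min(\bar k_i,\theta)\rho_i^2$. It is within a factor 2 of $\theta\rho^\top\bar K(\bar K+\theta)^{-1}\rho$. The function $t\mapsto t/(t+\theta)$ is operator monotone, so comparison with $K$ and Lemma 1 give
$$c\,n^{1-p}\le S(n^{-p})\le C\,n^{1-p}\qquad\text{for }1\ll n\ll d.\tag{21}$$
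Here $c$ and $C$ depend only on $a$, $p$ and $L$.

**Upper bound.** Compare a minimizer with the span of $\rho$ and the $s-1$ leading eigenvectors of $\bar K$. By (19) and (20),
$$L^{-2}\delta\le\gamma\bar\Delta+Cs^{1-2p}.$$
Thus $\delta=O(k_s)$, and (20) applies to the minimizer. Lemma 3(b) with $u=w/|w|$ gives
$$\bar\Delta\le\frac{2S(\bar k_s)+2L^2\delta}W\le\frac{Cs^{1-p}}W.\tag{22}$$
Lemma 4 now yields $\delta\le C(\varepsilon_s+s^{-p-2}+s^{1-2p})$. The middle term is dominated by the last when $p\le3$, and by the first when $p\ge5/2$. Lemma 5 gives $\mathcal E_{\rm out}\le C(\varepsilon_s+s^{1-2p})$.

**Lower bound.** Let $p>p_*$, so that $s^{1-2p}=o(\varepsilon_s)$. Use the competitor (15), with $\bar K$ in place of $K$, $\theta=n^{-p}$ and $n=As^{(p-1)/(p-2)}$. The number $A$ is fixed below, and the constants $c,C$ do not depend on it until then.

By (21), $\sum_{i<s}\rho_i^2\le S(\bar k_s)/\bar k_s\le Cs$. Both $|\rho'-q|^2$ and $\langle\rho'-q,q\rangle$ lie between $0$ and $S(\theta)/\theta\le Cn$, and $q^\top\bar Kq\le S(\theta)$. As in Step 4, it follows that $t\to1$ and
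$$|v|^2\le Cn,\qquad\delta'\le L^2t^2\,q^\top\bar Kq\le Cn^{1-p}.$$
For $\theta_1=(A_1s)^{-p}$, (21) also gives
$$\rho'^\top\bar K\rho'\ge S(\theta_1)-C\theta_1s\ge(cA_1^{1-p}-CA_1^{-p})\,s^{1-p}.$$
The bracket is positive for a large fixed $A_1$. Since $n\gg s$, we obtain $v^\top\bar Kv\ge cs^{1-p}$, and so $\bar\Delta'\ge cs^{1-p}/n$.

Minimality, (19) and (20) imply
$$\gamma\bar\Delta\ge\gamma\bar\Delta'-\mathcal R'\ge(cA^{-1}-CA^{1-p})\,\varepsilon_s-Cs^{1-2p}.$$
Since $p>2$, we can fix $A$ so that the bracket is positive. Then $\bar\Delta\ge c\varepsilon_s$, and (22) gives $W\le Cs^{(p-1)/(p-2)}=o(d)$. By (10),
$$\delta\ge cW^{1-p}\ge c\varepsilon_s.$$
Finally, $\|B\|_F^2=o(\delta)$ by (20), so Lemma 5 gives $\mathcal E_{\rm out}\ge c\varepsilon_s$. ∎
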